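# How Narrow Is the Information Bottleneck of a Linear Classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck approach to out-of-distribution (OOD) generalization of Ahuja et al. (2021) selects, among accurate linear classifiers, one whose score has the least entropy. How small is that entropy? Is it close to the single bit in the label, or does a linear score have to retain most of its input? We show that for $m$ dependent discrete features, or at zero excess error, $\Omega(m)$ bits can be necessary. For independent binary features with biases in $[\mu,1-\mu]$ and excess error $\epsilon$, the worst-case answer is

$$\tfrac12\log m+\Theta\Big(\log\tfrac1\epsilon\cdot\log\tfrac1{\max\{\mu,\epsilon\}}\Big).$$

For fair bits, the coefficient of $\log(1/\epsilon)$ lies between $3/2$ and $2$, whereas known low-weight approximations of halfspaces give only $O(\log^3(1/\epsilon))$. We then show that this entropy controls the sample cost of the bottleneck. For independent features of bounded bias, polynomially many samples make every empirical minimizer place exactly zero weight on the spurious features. Its accuracy therefore survives arbitrarily large spurious shifts.

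## 1 Introduction

A classifier that uses spurious features can be accurate in training and fail when those features shift. Invariant risk minimization (Arjovsky et al., 2019) tries to prevent this by comparing environments. Ahuja et al. (2021) showed that invariance is insufficient when the invariant features are fully informative about the label. They proposed an information bottleneck (IB; Tishby et al., 2000): minimize the entropy of the linear score subject to a bound on the risk.

Their proof is a comparison. Deleting the spurious noise from a score lowers its entropy, so a minimizer contains no such noise. The comparison does not reveal the value of the minimum. That value matters, because the entropy saved by deleting noise can be exponentially small in the entropy that remains.

**Our contributions.** We call the minimum the *width* of the bottleneck. We determine its worst-case behavior for independent binary features (Table 1), with the exact coefficient of $\log m$ and the optimal order in accuracy and bias jointly. We then prove that empirical IB minimization removes the spurious features exactly once the sample size is exponential in the width. An example shows that this estimator needs the exponential dependence.

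| Invariant features | Error | Earlier upper bound | Worst-case width |
|---|---|---|---|
| Ternary Markov chain | $1/100$ | $O(m)$, trivial | $\Theta(m)$ [Thm 1] |
| Fair bits | $0$ | $m$, trivial | $\Theta(m)$ [Thm 3] |
| Fair bits | $\epsilon$ | $\frac12\log m+O(\lambda^3)$ | $\frac12\log m+c\lambda$, with $\frac32-o(1)\le c\le2+o(1)$ [Thm 3] |
| Independent bits, biases in $[\mu,1-\mu]$, $\mu\ge\epsilon$ | $\epsilon$ | – | $\frac12\log m+\Theta(\lambda\log\frac1\mu)$ [Thm 3] |
| Arbitrary independent bits | $\epsilon$ | – | $\frac12\log m+\Theta(\lambda^2)$ [Thm 3] |

*Table 1: Summary of results, with $\lambda=\log(1/\epsilon)$. The $O(\lambda^3)$ bound follows from De et al. (2012). All logarithms are base two.*

## 2 The bottleneck and its width: background & question

**Background.** We use the discrete version of the model of Ahuja et al. (2021), with one training environment and with intercepts allowed. Let $\mathsf I(t)$ equal $1$ for $t\ge0$ and $0$ otherwise. A *score* is an affine function $g$, and a *halfspace* is a function $\mathsf I\circ g$.

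**Assumption 1. Linear classification with fully informative invariant features.** In every environment,

$$Y\leftarrow f(Z_{\sf inv})\oplus N,\qquad X\leftarrow S(Z_{\sf inv},Z_{\sf spu}).$$

Here $f$ is a fixed halfspace on $\mathbb R^m$ and $S\in\mathbb R^{d\times d}$ is fixed and invertible. The noise $N\sim\mathsf{Bernoulli}(q)$, $q<\frac12$, is independent of the features.

**Assumption 2. Training environment.** In training, $Z_{\sf spu}\leftarrow AZ_{\sf inv}+W$, where $Z_{\sf inv}$ and $W$ are independent and finitely supported.

Write $Z$ for $Z_{\sf inv}$. The training risk of a score is

$$R(g)=q+(1-2q)\,\mathbb P\big(\mathsf I(g(X))\ne f(Z)\big).$$

IB-based empirical risk minimization (IB-ERM), in its population form, minimizes the Shannon entropy $H(g(X))$ subject to $R(g)\le r^{\sf th}$. For $r^{\sf th}=q$ and nondegenerate centered noise $W$, Ahuja et al. (2021, Theorems 4 and 8) show that its solutions ignore $Z_{\sf spu}$.

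**Definition 1. Width.** With the minimum taken over scores on $\mathbb R^m$,

$$H^*(f,\epsilon)=\min\big\{H(g(Z)):\ \mathbb P(\mathsf I(g(Z))\ne f(Z))\le\epsilon\big\}.$$

The width is the optimal value of IB-ERM at $r^{\sf th}=q+(1-2q)\epsilon$. Indeed, in training every score has the form

$$g(X)=u\cdot Z+b+v\cdot W,\tag{1}$$

where $v$ is its weight on $Z_{\sf spu}$. Replacing $W$ by its most favorable value increases neither the risk nor the entropy.

**Understanding the question.** An unrestricted encoder can output $f(Z)$, which has at most one bit of entropy. A linear score with generic weights is injective on the support and compresses nothing. Compression therefore requires exact arithmetic coincidences among the weights. The question is how many coincidences are compatible with accuracy.

## 3 Width theory for linear classification tasks

We first show that some assumption on the invariant features is needed.

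**Theorem 1. Impossibility of compression for dependent features.** For every $m$ there are a Markov chain $Z\in\{-1,0,1\}^m$ and a halfspace $f$ with $H^*(f,1/100)\ge m/112$.

All proofs are in the Appendix. Independence changes the answer from linear to logarithmic, without any quantitative margin assumption.

**Theorem 2. Logarithmic width for independent features.** Suppose that $Z_1,\dots,Z_m\in\{0,\dots,K\}$ are independent, and that every value in the support of each $Z_i$ has probability at least $\mu>0$. For every halfspace $f$ and every $\epsilon\in(0,1)$,

$$H^*(f,\epsilon)\le\tfrac12\log m+\log(2K)+\kappa\log\frac{216}{\epsilon},\qquad\kappa=2+4\log\frac e\mu .$$

For fair bits one can take $\kappa=2$.

The proof rounds the weights at the scale where the most likely interval has probability about $\epsilon$. The resulting integer weights may be very large. Nevertheless, for a sum of independent features, one likely interval forces the entire distribution to have low entropy at that scale.

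To ask whether the bound is tight, fix $\mu\in[0,\frac12]$. Let $\mathcal H(m,\epsilon,\mu)$ be the supremum of $H^*(f,\epsilon)$ over all halfspaces and all product laws on $\{0,1\}^m$ with $\mathbb P(Z_i=1)\in[\mu,1-\mu]$.

**Theorem 3. The bottleneck curve for independent bits.** There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$ and $\lambda=\log(1/\epsilon)$.

- **Arbitrary biases.** For $m\ge1/\epsilon$ and every $\mu\in[0,\frac12]$,
$$c\,\lambda\log\frac1{\max\{\mu,\epsilon\}}\ \le\ \mathcal H(m,\epsilon,\mu)-\tfrac12\log m\ \le\ C\,\lambda\log\frac1{\max\{\mu,\epsilon\}}.$$
- **Fair bits.** For $m\ge4\lambda$,
$$\Big(\frac32-\frac C{\log\lambda}\Big)\lambda\ \le\ \mathcal H(m,\epsilon,\tfrac12)-\tfrac12\log m\ \le\ 2\lambda+17.$$

The upper bounds hold for all $m$.

**Significance of Theorem 3.** First, the risk threshold matters greatly. Taking $\epsilon=2^{-m/4}$ shows that at the exact threshold $r^{\sf th}=q$, the bottleneck may retain $(\frac38-o(1))m$ bits of $m$ fair bits. An inverse-polynomial slack reduces this to $O(\log m)$.

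Second, low entropy is easier to achieve than small weights. De et al. (2012) approximate every halfspace on fair bits using integer weights of squared norm $m(1/\epsilon)^{O(\lambda^2)}$. This gives the earlier bound in Table 1. Some halfspaces require integer weights of size $(1/\epsilon)^{\Omega(\log\lambda)}$ (Håstad, 1994; see De et al., 2012). Bounding entropy through the size of the weights therefore cannot give the correct order $\lambda$.

Third, locating a threshold to probability $\epsilon$ would seem to cost $\lambda$ bits, as it does for a scalar quantizer. A linear score on fair bits can be forced to spend half as much again.

## 4 A narrow bottleneck meets finite samples

**Why exact removal?** Any nonzero spurious weight is fatal under a large enough shift (Ahuja et al., 2021, Theorem 3). A finite-sample version of their guarantee must therefore produce a weight that is exactly zero.

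Given $n$ training samples, let $\hat R(g)$ be the empirical $0$-$1$ risk. Let $\hat H(g)$ be the entropy of the empirical distribution of $g(X)$. We study the penalized program

$$\hat g\in\arg\min_g\ \hat R(g)+\nu\hat H(g),\tag{2}$$

where $g$ ranges over all scores on $\mathbb R^d$. The objective takes finitely many values, so a minimizer exists.

**Assumption 3. Nondegenerate spurious noise.** For every $v\ne0$, $\mathbb P(v\cdot W\ne v\cdot W')\ge\gamma>0$, where $W'$ is an independent copy of $W$.

For example, independent fair signs give $\gamma=\frac12$.

**Theorem 4. Sufficient and insufficient sample sizes for the bottleneck.**

- **Sufficiency.** Let Assumptions 1–3 hold, let $\epsilon,\delta\in(0,1)$, and suppose $H^*(f,\epsilon)\le\omega$. Set $\nu=(1-2q)\epsilon$. Suppose that $n\ge2$ and, for a large enough absolute constant $C$,
$$\frac n{\log^3n}\ge C\,\frac{16^{\omega}\,(d+\log(1/\delta))}{\gamma^2\nu^2}.$$
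Then, with probability at least $1-\delta$, every solution of (2) has zero weight on $Z_{\sf spu}$. Its risk is at most $q+B(\omega+2)\epsilon$ in every environment whose law of $Z_{\sf inv}$ has density at most $B$ relative to training. The spurious features may shift arbitrarily.
- **Insufficiency.** For every integer $\omega\ge1$ there is an instance with $d=2$, $q=0$, $\gamma=\frac12$ and $H^*(f,\epsilon)=\omega$ for all $\epsilon<\frac12$, with the following property. If $5\le n\le2^{\omega/2-1}$ and $\nu>0$, then with probability at least $3/4$ every solution of (2) has risk $\frac12$ under some shift of $Z_{\sf spu}$ alone.

**Significance of Theorem 4.** Together with Theorem 2, it gives exact removal from polynomially many samples when $K,\mu,q,\gamma$ are fixed. For fair bits, $\tilde O(dm^2\epsilon^{-10})$ samples suffice. When $d$ and $1/\epsilon$ are polynomial in a large $m$, such a sample will typically contain no repeated value of $Z_{\sf inv}$. The learner then never sees the same object on two backgrounds, yet it discards the background exactly.

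## 5 Extensions, limitations, and future work

**On the constant for fair bits.** We do not close the gap between $3/2$ and $2$. An improvement of the constant in Lemma 1 would carry over directly to the upper bound.

**On the scope of Theorem 4.** The theorem is statistical, and we give no efficient algorithm for (2). It concerns Shannon entropy with exact ties, so it does not apply to the variance penalty used in practice. Its insufficiency part concerns this estimator only. The exponents $4\omega$ and $\omega/2$ are not optimized.

**Extension to weak dependence.** Theorems 1 and 2 leave open the case of rapidly mixing features. Our rounding step (Lemma 2) holds for every distribution on $\{0,\dots,K\}^m$, so only Lemma 1 would need to be extended. Further related work is discussed in Appendix A.7.

## 6 Conclusion

We studied the optimal value of the information bottleneck for linear classifiers. It can be linear in the number of invariant features, but independence and a small tolerance in risk make it logarithmic. That compression turns the population guarantee of the bottleneck into a finite-sample guarantee against unbounded spurious shifts.

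## A Appendix

**Organization.** Section A.1 collects standard facts. Sections A.2 and A.3 prove Theorems 1 and 2. Sections A.4 and A.5 prove the upper and lower bounds of Theorem 3. Section A.6 proves Theorem 4, and Section A.7 discusses related works.

### A.1 Notation and standard facts

A *window of length $r$* is an interval $[t,t+r)$. The letters $c,C$ denote positive absolute constants, which may change between lines.

**(F1)** Adding an independent variable does not decrease entropy. If a sum of independent variables lies in an interval with probability at least $x$, then each summand lies in some translate of that interval with probability at least $x$.

**(F2)** (Esseen, 1968.) For independent $Z_i\sim\mathsf{Bernoulli}(p_i)$ with $p_i\le\frac12$, every window $I$ of length $r$ satisfies

$$\mathbb P(w\cdot Z\in I)\le C\Big(\sum_ip_i\min\{1,w_i^2/r^2\}\Big)^{-1/2}.$$

**(F3)** An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$. A nonnegative integer variable of mean at most $a\le\frac12$ has entropy at most $Ca\log(1/a)$.

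### A.2 Proof of Theorem 1: impossibility of compression

Draw $J$ uniformly from $\{1,\dots,m\}$. Let $Z_j$ be independent fair signs for $j\le J$, and let $Z_j=0$ for $j>J$. This is a Markov chain. Set $f(z)=\mathsf I(\sum_j2^jz_j)$, so that $f(Z)=1$ exactly when $Z_J=1$.

Suppose $g(z)=w\cdot z+b$ has error at most $1/100$. If it is correct at both $Z$ and $-Z$, then $Z_J(w\cdot Z)>0$. Hence $\mathbb P(Z_J(w\cdot Z)\le0)\le0.02$. Call $j$ *good* if this probability, conditional on $J=j$, is at most $0.08$. At most $m/4$ indices are not good.

Put $\sigma_j^2=\sum_{i\le j}w_i^2$. Given $J=j$, we have $Z_J(w\cdot Z)=w_j+V$, where $V$ is a sum of weighted fair signs with variance $\sigma_{j-1}^2$. For good $j$, symmetry gives $\mathbb P(V\ge w_j)\le0.08$. Since $\mathbb EV^4\le3\sigma_{j-1}^4$, the Paley–Zygmund inequality gives $\mathbb P(V\ge\sigma_{j-1}/2)\ge3/32>0.08$. Thus $w_j>\sigma_{j-1}/2$, and so

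$$\sigma_j^2\ge\tfrac54\sigma_{j-1}^2,\qquad w_j\ge\sigma_j/\sqrt5.$$

Along every fourteenth good index, the weights therefore grow by a factor of at least $(5/4)^7/\sqrt5>2$. This yields at least $m/56$ indices in $\{1,\dots,\lceil m/2\rceil\}$ whose signed sums are all distinct.

Condition on $J$ and on all the other coordinates. With probability at least $\frac12$ we have $J\ge\lceil m/2\rceil$, and then $g(Z)$ determines the selected signs. Hence $H(g(Z))\ge m/112$. ∎

### A.3 Proof of Theorem 2: logarithmic width

**Lemma 1.** Let $Z$ and $\kappa$ be as in Theorem 2, and let $T=w\cdot Z$. If $\mathbb P(T\in[t,t+r))=\rho>0$, then

$$H(\lfloor T/r\rfloor)\le\kappa\log(2/\rho).$$

**Proof of Lemma 1.** Write $U=\lfloor T/r\rfloor$ and $k=\log(1/\rho)$.

*General features.* Let $Z'$ be an independent copy of $Z$. Put $\eta=1/\log(e/\mu)$ and $s=2+\eta$. Define

$$\mathcal M_i\psi(z_i,z_i')=\tfrac12\big(\psi(z_i)+\psi(z_i')\big).$$

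We claim that $\|\mathcal M_i\psi\|_s\le\|\psi\|_2$. It suffices to take $\psi\ge0$ with mean one and variance $\sigma^2$. Then $\mathcal M_i\psi$ takes values in $[0,1/\mu]$ and has mean one and variance $\sigma^2/2$. On that interval, the second derivative of $x^s$ is at most $s(1+\eta)\mu^{-\eta}\le s(e/\mu)^\eta=2s$. Taylor expansion at $1$ gives

$$\mathbb E(\mathcal M_i\psi)^s\le1+s\sigma^2/2\le(1+\sigma^2)^{s/2},$$

which proves the claim. Since $s\ge2$, the usual tensorization by Minkowski's inequality gives $\|\mathcal M\psi\|_s\le\|\psi\|_2$ for $\mathcal M=\bigotimes_i\mathcal M_i$.

For $u\in\mathbb Z$, let $\mathcal C_u$ be the event $w\cdot(Z+Z')\in[t+ur,t+(u+2)r)$. Then $\sum_u\mathbb P(\mathcal C_u)=2$. Swapping $Z_i$ with $Z_i'$ preserves both $\mathcal C_u$ and the joint law. With $\theta=1-1/s$, Hölder's inequality gives

$$\rho\,\mathbb P(U=u)\le\mathbb E[1_{U=u}1_{\mathcal C_u}]=\mathbb E[(\mathcal M1_{U=u})1_{\mathcal C_u}]\le\mathbb P(U=u)^{1/2}\,\mathbb P(\mathcal C_u)^\theta .$$

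Take negative logarithms and average over the law of $U$. By Gibbs' inequality,

$$k+\tfrac12H(U)\ge\theta\,(H(U)-1).$$

Since $\theta-\frac12=1/\kappa$ and $\theta\le1$, we obtain $H(U)\le\kappa(k+1)$.

*Fair bits.* Now draw $Z'$, independently of $Z$, uniformly from $\{z:w\cdot z\in[t,t+r)\}$. Thus $H(Z')=m-k$. The set $\Gamma=\{i:Z_i=Z_i'\}$ is uniformly distributed. Given $Z$, the variables $\Gamma$ and $Z'$ determine each other, so $I(Z;\Gamma)=k$. Consequently,

$$I(Z_\Gamma;Z_{\Gamma^c}\mid\Gamma)\le m-H(Z\mid\Gamma)=k.$$

The pair $(\Gamma,Z_\Gamma)$ determines $Z+Z'$, and the pair $(\Gamma,Z_{\Gamma^c})$ determines $Z-Z'$. Either pair confines $T$ to a half-open interval of length $r$, and hence confines $U$ to two values. Therefore

$$\begin{aligned}H(U)&=I(U;\Gamma)+H(U\mid\Gamma,Z_\Gamma)+I(U;Z_\Gamma\mid\Gamma)\\&\le k+1+I(Z_{\Gamma^c};Z_\Gamma\mid\Gamma)+H(U\mid\Gamma,Z_{\Gamma^c})\le2k+2.\qquad∎\end{aligned}$$

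**Lemma 2.** Let $Z$ have any law on $\{0,\dots,K\}^m$, let $f$ be a halfspace, and let $\epsilon\in(0,1)$. There are $\tilde w\in\mathbb Z^m$, $\tilde b\in\mathbb R$ and an integer $1\le G\le2K\sqrt m$ such that:

1. $\mathsf I(\tilde w\cdot Z+\tilde b)$ has error at most $\epsilon$;
2. some window of length $G$ contains $\tilde w\cdot Z$ with probability at least $\epsilon/108$.

**Proof of Lemma 2.** On the finite grid, write $f(z)=\mathsf I(w\cdot z+b)$ with $w$ integral. Let $T=w\cdot Z$ and $\eta=\epsilon/9$. Let $Q(r)$ be the largest probability that $T$ lies in a window of length $r$.

If $Q(1)>\eta$, keep $w,b$ and take $G=1$. Otherwise, since $Q(2r)\le2Q(r)$ and $Q(r)\to1$, some $r$ satisfies $\eta/2<Q(r)\le\eta$. Let $I_0$ be a window attaining $Q(r)$.

Set $G=\lceil K\sqrt m\rceil$. Round each $w_i$ to an adjacent multiple of $r/G$, independently and without bias. The resulting change $\Delta$ in $T$ satisfies $\mathbb E[\Delta^2\mid Z]\le r^2/4$.

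The prediction changes only if $|\Delta|\ge|T+b|$. Split the range of $T+b$ into the windows $[jr,(j+1)r)$ and apply Chebyshev's inequality. The expected error is at most

$$2\eta\Big(1+\sum_{j\ge1}\frac1{4j^2}\Big)<\frac\epsilon3 .$$

Also, $\mathbb P(|\Delta|\ge r\mid T\in I_0)$ has expectation at most $\frac14$ over the rounding. By Markov's inequality and $\frac13+\frac12<1$, some rounding has error at most $\epsilon$ and makes this conditional probability at most $\frac12$.

For that rounding, $T+\Delta$ lies in a window of length $3r$ with probability at least $\eta/4$. One third of that window has probability at least $\eta/12=\epsilon/108$. Multiplying the score by $G/r$ finishes the proof. ∎

**Proof of Theorem 2.** Take the integer variable $T=\tilde w\cdot Z$ from Lemma 2. By Lemma 1,

$$H(T)\le\log G+H(\lfloor T/G\rfloor)\le\log(2K\sqrt m)+\kappa\log(216/\epsilon).\qquad∎$$

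### A.4 Proof of Theorem 3: upper bounds

Theorem 2 gives the upper bound for fair bits, since $1+2\log216<17$. It also gives the general upper bound when $\mu\ge\epsilon$. The next lemma covers $\mu<\epsilon$.

**Lemma 3.** For every product law on $\{0,1\}^m$, every halfspace $f$ and every $\epsilon\in(0,1)$,

$$H^*(f,\epsilon)\le\tfrac12\log m+C\log^2(2/\epsilon).$$

**Proof of Lemma 3.** After complementing bits and discarding constant ones, we may assume $p_i=\mathbb P(Z_i=1)\in(0,\frac12]$. Apply Lemma 2 with $\epsilon/2$. It gives an integer sum $T=w\cdot Z$ and a window $I$ of length $G$ with $\mathbb P(T\in I)\ge\rho:=\epsilon/216$. By (F2),

$$\sum_ip_i\min\{1,w_i^2/G^2\}\le\Lambda:=C\rho^{-2},\qquad\Lambda\ge1.\tag{3}$$

Set $\tau=\rho/(54\Lambda^2)$. Call feature $i$ *light* if $|w_i|\le G$. Call any other feature *common* if $p_i\ge\tau$, and *rare* if $p_i<\tau$.

*Merging rare features.* Sort the rare features by weight. Group them into consecutive buckets whose probabilities sum to $\tau_j\in[\tau,2\tau)$, leaving a remainder whose probabilities sum to less than $\tau$. By (3), $\sum_j\tau_j\le\Lambda$. Set the weights in the remainder to zero and call the resulting sum $T_0$. Then $\mathbb P(T_0\ne T)\le\tau$.

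Let $N_j$ count the active features in bucket $j$. Independently of everything else, draw $\xi_j$ from the law of the weight of the active feature given $N_j=1$. Give every feature in bucket $j$ the weight $\xi_j$. Let $T_j$ be the sum after the first $j$ buckets have been changed, and let $T'$ be the final sum.

For now, take probabilities over both $Z$ and $\xi$. The old and new contributions of bucket $j$ have the same law given $N_j=0$, and also given $N_j=1$. Moreover, $\mathbb P(N_j\ge2)\le\tau_j^2$. Hence every $T_j$ is within total variation distance $2\tau\Lambda$ of $T_0$. Let $T^{-j}$ be $T_j$ with bucket $j$ omitted. It is independent of that bucket and within distance $4\tau\Lambda$ of $T_0$.

Fix a threshold $\theta$, and let $l_j,u_j$ be the smallest and largest original weights in bucket $j$. The indicators $\mathsf I(T_{j-1}-\theta)$ and $\mathsf I(T_j-\theta)$ can differ only if $N_j\ge2$, or if $N_j=1$ and

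$$T^{-j}\in I_j:=[\theta-u_j,\theta-l_j).$$

The intervals $I_j$ are disjoint. Thus

$$\mathbb P\big(\mathsf I(T-\theta)\ne\mathsf I(T'-\theta)\big)\le\tau+\sum_j\Big[\tau_j^2+\tau_j\big(\mathbb P(T_0\in I_j)+4\tau\Lambda\big)\Big]\le9\tau\Lambda^2=\frac\rho6 .$$

Apply this to the decision threshold and to both endpoints of $I$. Fix a realization of $\xi$ for which the three disagreement probabilities sum to at most $\rho/2$. The resulting classifier has error at most $\epsilon$, and $\mathbb P(T'\in I)\ge\rho/2$.

*Bounding the entropy.* Write $T'=V_1+V_2+V_3$, where $V_1$ is the contribution of the light features and

$$V_2=\sum_{i\text{ common}}w_iZ_i+\sum_j\xi_j1_{N_j\ge1},\qquad V_3=\sum_j\xi_j(N_j-1)_+ .$$

By (3), $\lfloor V_1/G\rfloor$ has variance at most $C\Lambda$. By (F3), its entropy is at most $C\log(2/\epsilon)$.

Since $\mathbb E(N_j-1)_+\le\tau_j^2$ and $\Lambda\le\tau^{-1/2}$, (F3) also gives $H(V_3)\le C\Lambda\tau\log(1/\tau)\le C$.

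Next, $\mathbb P(V_3\ne0)\le2\tau\Lambda\le\rho/4$, so $\mathbb P(V_1+V_2\in I)\ge\rho/4$. By (F1), some window of length $G$ contains $V_2$ with probability at least $\rho/4$. The variable $V_2$ is a weighted sum of independent bits whose two values each have probability at least $\tau/2$. Lemma 1 gives $H(\lfloor V_2/G\rfloor)\le C\log^2(2/\epsilon)$.

Finally, given $\lfloor V_1/G\rfloor$, $\lfloor V_2/G\rfloor$ and $V_3$, the integer $T'$ has at most $2G\le4\sqrt m$ possible values. Adding the four contributions proves the lemma. ∎

### A.5 Proof of Theorem 3: lower bounds

We construct halfspaces for which accuracy on sparse inputs forces the weights to grow quickly. The score then reveals many features even on typical inputs.

**Definition 2.** Call $x\in\{-1,0,1\}^h$ *$k$-sparse* if it has at most $k$ nonzero entries. A vector $\alpha\in\mathbb R^h$ *imitates* $a\in\mathbb Z^h$ if, for every $k$-sparse $x$,

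$$a\cdot x>0\ \Rightarrow\ \alpha\cdot x\ge1,\qquad\qquad a\cdot x=0\ \Rightarrow\ |\alpha\cdot x|\le1.$$

An *$(L,h,k)$-gadget* is a nonzero $a\in\mathbb Z^h$ with $L$ marked coordinates that have the following property. For every imitator, they can be ordered so that $\alpha_{(1)}\ge50L$ and $\alpha_{(j+1)}\ge3.5\,\alpha_{(j)}$.

**Lemma 4.**

1. For every $L\ge1$ there is an $(L,8L+5,3)$-gadget.
2. For every sufficiently large $\ell=2^s$ and every $1\le L\le\ell s/8$, there is an $(L,L+2\ell+4,\ell+1)$-gadget.

**Proof of Lemma 4.** For the first part, take $a_j=2^j$. Every imitator satisfies $\alpha_1\ge1$, $\alpha_{j+1}\ge\alpha_j$ and $\alpha_{j+2}\ge\alpha_{j+1}+\alpha_j$. Hence $\alpha_{j+4}\ge5\alpha_j$. Mark the coordinates $4t+1$ for $L+2\le t\le2L+1$, and note that $5^{L+2}\ge50L$.

For the second part, identify each $i\in\{0,\dots,\ell-1\}$ with the set of positions of its binary ones. Put $\chi_{ij}=(-1)^{|i\cap j|}$. Take four coordinates of weight $1$, together with coordinates $v_i,y_j$ of weights

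$$a(v_i)=4\ell^i,\qquad a(y_j)=\sum_i\chi_{ij}a(v_i).$$

For each $i$ with $|i|\ge s/2$ and each even $t\in[0,s/2]$, choose a set $F\subseteq i$ of size $t$. This gives at least $\ell s/8$ pairs $(i,F)$. For $L$ of them, add a marked coordinate $u_{i,F}$ of weight

$$a(u_{i,F})=\sum_{j:\,j\cap F=\emptyset}\chi_{ij}a(y_j).$$

The definitions of $a(y_j)$ and $a(u_{i,F})$ are $(\ell+1)$-sparse relations of the form $a\cdot x=0$. So is the identity expressing $a(v_0)$ as the sum of the four unit weights. By orthogonality, so is $a(v_{i+1})=\sum_j\chi_{ij}a(y_j)$ for $i<\ell-1$.

An imitator satisfies each of these relations to within $1$. Therefore $\alpha(v_0)\ge3$ and, inductively,

$$\alpha(v_{i+1})\ge\ell\,\alpha(v_i)-(\ell+1)\ge\tfrac\ell2\,\alpha(v_i).\tag{4}$$

The sum $\sum_{j:\,j\cap F=\emptyset}\chi_{ij}\chi_{i'j}$ equals $2^{s-|F|}$ if $i'$ agrees with $i$ outside $F$, and equals zero otherwise. Since $F\subseteq i$, every such $i'$ is at most $i$. Thus $\alpha(u_{i,F})$ is within $\ell+1$ of $2^{s-|F|}$ times a sum consisting of $\alpha(v_i)$ and some earlier terms $\alpha(v_{i'})$. By (4) and $i\ge\sqrt\ell-1$,

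$$\alpha(u_{i,F})=2^{s-|F|}\,\alpha(v_i)\,\big(1+O(1/\ell)\big).$$

Marked weights with the same $i$ therefore differ by a factor of at least $4-O(1/\ell)$. Those with different $i$ differ by a factor of at least $(1-O(1/\ell))\sqrt\ell/2$. By (4), all of them exceed $50L$ when $\ell$ is large. ∎

**Lemma 5.** Let the features be independent $\mathsf{Bernoulli}(\mu)$ bits with $0<\mu\le\frac12$. Put $p=2\mu(1-\mu)$ and $H_\mu=H(Z_1-Z_2)$. Suppose an $(L,h,k)$-gadget exists, $M\ge C/\mu$ is even, $m\ge2h+2M$, and

$$\epsilon\le\frac{\mu^2}{20L}(1-p)^h(p/2)^k.\tag{5}$$

Then some halfspace satisfies

$$H^*(f,\epsilon)\ge(L-k)H_\mu+\tfrac12\log(\mu M)-C.$$

**Proof of Lemma 5.** Form $h$ *head* pairs and $M$ *tail* pairs of bits. For pair $j$, let $D_j$ be the difference of its bits and $E_j$ their sum. Let $\Sigma$ be the sum of the tail differences. With $a$ the gadget, define

$$f=\mathsf I(g^*),\qquad g^*=(M+1)\,a\cdot D_{\rm head}+\Sigma .$$

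Let $g$ be a score with error at most $\epsilon$. Freezing the unused bits at their best values increases neither its error nor its entropy. We may therefore write $g=\alpha\cdot D+\beta\cdot E+b$.

Swapping the bits within every pair preserves the distribution, negates $D$ and fixes $E$. Let $\mathcal B$ be the event that $g$ errs at the input or at its swapped version. Then $\mathbb P(\mathcal B)\le2\epsilon$. Outside $\mathcal B$,

$$g^*\ne0\ \Rightarrow\ g^*\,(\alpha\cdot D)>0,\qquad\qquad g^*>0\ \Rightarrow\ 0\le g<2\,\alpha\cdot D.\tag{6}$$

Put $\delta=\mu^2/(10L)\le1/40$. By (5), every $k$-sparse $x$ satisfies $\mathbb P(\mathcal B\mid D_{\rm head}=x)\le\delta$. Write $V=\alpha_{\rm tail}\cdot D_{\rm tail}$. This variable is symmetric and independent of the head.

*Step 1: the head imitates the gadget.* Let $x$ be $k$-sparse with $a\cdot x>0$. Then (6) and symmetry give $\mathbb P(V\ge\alpha_{\rm head}\cdot x)\le\delta$. In particular, $\alpha_{\rm head}\cdot x>0$. Rescale $g$ so that the minimum of $\alpha_{\rm head}\cdot x$ over these $x$ is $1$, attained at $x^\circ$. Then $\mathbb P(V\ge1)\le\delta$.

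Now let $x$ be $k$-sparse with $a\cdot x=0$. By (F2) and symmetry, $\mathbb P(\Sigma>0)\ge\frac14$. Hence (6) gives

$$\mathbb P(\alpha_{\rm head}\cdot x+V>0)\ge\tfrac14-\delta>\delta,$$

which forces $\alpha_{\rm head}\cdot x>-1$. The same argument applies to $-x$. Thus $\alpha_{\rm head}$ imitates $a$.

*Step 2: the remaining terms are small.* Given $D_{\rm head}=x^\circ$, (6) shows that $g\in[0,4]$ with probability at least $1-2\delta$. Different pairs remain independent under this conditioning, and the law of the tail is unchanged. By (F1), the total tail contribution $g_{\rm tail}$ lies in a fixed interval of length $4$ with probability at least $1-2\delta$.

Let $J$ be the set of marked coordinates outside the support of $x^\circ$, so that $|J|\ge L-k$. For $j\in J$, the variable $E_j$ takes each of the values $0$ and $2$ with conditional probability at least $\mu^2>2\delta$. By (F1) again, $2|\beta_j|\le4$.

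*Step 3: the score reveals $D_J$.* Condition on all head pairs outside $J$. Distinct values of $D_J$ give values of $\alpha_J\cdot D_J$ separated by at least

$$\alpha_{(1)}\Big(1-2\sum_{i\ge1}3.5^{-i}\Big)=\frac{\alpha_{(1)}}5\ge10L.$$

With probability at least $1-2\delta$, the rest of $g$ lies in a fixed interval of length $4L+4<10L$. So $D_J$ can be decoded from $g$ with error probability at most $2\delta$. By Fano's inequality, the conditional mutual information between $g$ and $D_J$ is at least $|J|H_\mu-2$. By (F1), the entropy of $g$ after also conditioning on $D_J$ is at least $H(g_{\rm tail})$. Therefore

$$H(g)\ge(L-k)H_\mu-2+H(g_{\rm tail}).$$

*Step 4: the tail has large entropy.* Suppose that $\alpha_j=0$ on some set of $M/2$ tail pairs. Let $\Sigma_1$ be the sum of their differences and put $\Sigma_2=\Sigma-\Sigma_1$. These sums are independent and identically distributed. By (F2), $\mathbb P(|\Sigma_1|>|\Sigma_2|)\ge\frac14$.

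On this event, swapping the bits in those pairs reverses the sign of $\Sigma\ne0$ and leaves $V$ unchanged. By (6), $\mathbb P(\mathcal B\mid D_{\rm head}=0)\ge\frac18$, a contradiction.

Thus $g_{\rm tail}$ has at least $M/2$ nonzero weights. By (F2) with $r\to0$, its largest atom is at most $C/\sqrt{\mu M}$. Hence $H(g_{\rm tail})\ge\frac12\log(\mu M)-C$. ∎

**Proof of the lower bounds in Theorem 3.** In both cases, choose an even $M\in[m/5,m/4]$ and take $\epsilon_0$ small enough.

*Arbitrary biases.* Give every bit the bias $\mu'=\max\{\mu,\epsilon^{1/20}\}$. Use the first gadget with $L=\lfloor\lambda/(104\mu')\rfloor$. We have $h\le13L$, $-\log(1-p)\le4\mu'$ and $p\ge\mu'$. The negative logarithm of the right side of (5) is therefore at most

$$52L\mu'+\log(20L)+5\log\tfrac1{\mu'}+3\ \le\ 0.8\lambda+\log\lambda+3\ \le\ \lambda.$$

The size conditions of Lemma 5 follow from $m\ge1/\epsilon$. Since $H_{\mu'}\ge p\log(2/p)\ge\mu'\log(1/\mu')$, the lemma gives

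$$H^*(f,\epsilon)-\tfrac12\log m\ \ge\ \Big(\frac\lambda{104}-3\Big)\log\frac1{\mu'}-C\ \ge\ c\lambda\log\frac1{\mu'} .$$

Finally, $\log(1/\mu')\ge\frac1{20}\log(1/\max\{\mu,\epsilon\})$.

*Fair bits.* Here $p=\frac12$ and $H_{1/2}=\frac32$. Let $\ell$ be the least power of two with $\ell\log\ell\ge8\lambda$, so that $\ell=O(\lambda/\log\lambda)$. Use the second gadget with

$$L=\lfloor\lambda-4\ell-6-\log(80\lambda)\rfloor .$$

Then (5) holds and $h\le\lambda\le m/4$. Lemma 5 gives

$$H^*(f,\epsilon)\ge\tfrac12\log m+\tfrac32\lambda-O(\lambda/\log\lambda).\qquad∎$$

### A.6 Proof of Theorem 4: exact removal from finite samples

Empirical entropy cannot approximate true entropy uniformly over scores, because it never exceeds $\log n$. We work with its expectation instead. For a finitely supported variable $U$, let $F(U)$ be the expected empirical entropy of $n$ independent copies of $U$.

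**Lemma 6.** Let $U,V$ be independent, real and finitely supported, and let $\rho$ be the largest atom of $U$. Then

$$-\log(\rho+1/n)\le F(U)\le H(U),\qquad F(U)\le F(U+V).$$

If $\rho\ge1/(n-1)$ and $V'$ is an independent copy of $V$, then

$$F(U+V)-F(U)\ge\frac{\rho^2}{64}\,\mathbb P(V\ne V').$$

**Proof of Lemma 6.** Let $P$ be the mass function of $U$ and $\hat P$ its empirical version. Concavity of entropy gives $F(U)\le H(U)$. The lower bound follows from Jensen's inequality, because $H(\hat P)\ge-\log\sum_t\hat P(t)^2$ and $\mathbb E\sum_t\hat P(t)^2\le\rho+1/n$.

Write $F(U)=\sum_t\phi_n(P(t))$, where $\phi_n$ is the degree-$n$ Bernstein polynomial of $\phi(x)=-x\log x$. With $J\sim\mathsf{Binomial}(n-2,x)$,

$$\phi_n''(x)=n(n-1)\,\mathbb E\Big[\phi\big(\tfrac{J+2}n\big)-2\phi\big(\tfrac{J+1}n\big)+\phi\big(\tfrac Jn\big)\Big].$$

The second difference is $n^{-2}$ times an average of $\phi''$ centered at $(J+1)/n$. Since $\phi''(x)\le-1/x$, two applications of Jensen's inequality give

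$$-\phi_n''(x)\ge(n-1)\,\mathbb E\frac1{J+1}\ge\frac1{x+1/(n-1)} .$$

Thus $\phi_n$ is concave. The mass function of $U+V$ is $\mathbb E\,P(\cdot-V)$, so $F(U+V)\ge F(U)$.

If $\rho\ge1/(n-1)$, then $-\phi_n''\ge1/(2\rho)$ on $[0,\rho]$. Hence

$$F(U+V)-F(U)\ge\frac1{4\rho}\sum_t\mathsf{Var}\,P(t-V)=\frac1{8\rho}\,\mathbb E\sum_t\big(P(t-V)-P(t-V')\big)^2.\tag{7}$$

Fix a shift $a\ne0$ and a point $t_0$ with $P(t_0)=\rho$. Let $j$ be the first positive integer with $P(t_0+ja)\le\rho/2$. Since the total mass is one, $j\le2/\rho$. The Cauchy–Schwarz inequality along these $j$ steps gives

$$\sum_t\big(P(t+a)-P(t)\big)^2\ge\frac{(\rho/2)^2}j\ge\frac{\rho^3}8 .$$

Substituting this into (7) proves the lemma. ∎

**Lemma 7.** Let $0<\nu\le1$, $\hat{\mathcal J}(g)=\hat R(g)+\nu\hat H(g)$ and $\mathcal J(g)=R(g)+\nu F(g(X))$. With probability at least $1-\delta$,

$$\sup_g|\hat{\mathcal J}(g)-\mathcal J(g)|\le\Delta_n:=C\log n\,\sqrt{\frac{d\log n+\log(1/\delta)}n}.$$

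**Proof of Lemma 7.** We have $\mathbb E\hat{\mathcal J}(g)=\mathcal J(g)$. Changing one sample changes $\hat{\mathcal J}(g)$ by at most $C(\log n)/n$. The expected supremum is at most $\mathbb E\sup_g|\hat{\mathcal J}(g)-\hat{\mathcal J}'(g)|$, where $\hat{\mathcal J}'$ uses an independent sample.

Condition on the $2n$ points, and exchange corresponding points between the two samples using independent fair coins. For fixed $g$, the difference has mean zero, because reversing all the coins negates it. By the bounded differences inequality, it is sub-Gaussian with variance proxy $C(\log^2n)/n$.

As a function of the coins, the difference depends on $g$ only through the signs of $g(x)$ and $g(x)-g(x')$ on the $2n$ points. These are at most $4n^2$ linear forms in $d+1$ parameters. They have at most $(8n^2+1)^{d+1}$ sign patterns, counting zero as a sign.

The expected supremum is therefore at most $C\log n\sqrt{(d\log n)/n}$. Applying the bounded differences inequality to the supremum completes the proof. ∎

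**Proof of Theorem 4.** *Sufficiency.* The condition on $n$ ensures that

$$n\ge2^{\omega+3}+1,\qquad2\Delta_n<\frac{\nu\gamma\,4^{-\omega}}{4096}\le\nu .$$

On the event of Lemma 7, every solution satisfies $\mathcal J(\hat g)\le\inf_g\mathcal J(g)+2\Delta_n$. A score attaining the width has $\mathcal J\le q+\nu+\nu\omega$. Hence $\mathcal J(\hat g)\le q+\nu(\omega+2)$, which gives

$$\mathbb P\big(\mathsf I(\hat g(X))\ne f(Z)\big)\le(\omega+2)\epsilon,\qquad F(\hat g(X))\le\omega+2.\tag{8}$$

Following (1), write $\hat g(X)=U+v\cdot W$ with $U=u\cdot Z+b$. By Lemma 6, $F(U)\le\omega+2$. The largest atom of $U$ therefore satisfies

$$\rho\ge2^{-\omega-2}-\frac1n\ge2^{-\omega-3}\ge\frac1{n-1}.$$

Suppose $v\ne0$. By independence, $R(\hat g)$ is the average of the risks of the scores $U+v\cdot w$ over the values $w$ of $W$. Choose $w$ so that this risk is at most $R(\hat g)$. The resulting score is affine in $X$, because $S$ is invertible. By Lemma 6, its value of $\mathcal J$ is smaller than $\mathcal J(\hat g)$ by at least

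$$\frac{\nu\gamma\rho^2}{64}\ge\frac{\nu\gamma\,4^{-\omega}}{4096}>2\Delta_n,$$

a contradiction.

So $v=0$, and $\hat g$ is the same function of $Z_{\sf inv}$ in every environment. The risk bound follows from (8) and the bound on the density ratio.

*Insufficiency.* Let $Z$ be uniform on $2^\omega$ points, half in $[1,2]$ and half in $[-2,-1]$. Take $f=\mathsf I$, $A=0$, $S$ the identity, and $W$ a fair sign. Constant scores have error $\frac12$ and all other scores of $Z$ are injective. The width is thus $\omega$.

The sample contains a repeated value of $Z$ with probability at most $n^22^{-\omega-1}\le\frac18$. It lacks two points with the same label and opposite values of $W$ with probability at most $2^{2-n}\le\frac18$.

Suppose neither event occurs, and take two such points $(z,1)$ and $(z',-1)$. The score $Z+vW$ with $v=(z'-z)/2$ makes no errors, since $|v|\le\frac12$. It ties these two points, so its empirical entropy is less than $\log n$. Every nonconstant score that ignores $W$ has empirical entropy exactly $\log n$.

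Each minimizer is therefore constant or has nonzero spurious weight. In either case, fixing $Z_{\sf spu}$ at a large enough value makes its prediction constant, which has risk $\frac12$. ∎

### A.7 Related works

**Information bottleneck and OOD generalization.** The model, the entropy objective and the idea of deleting independent noise are due to Ahuja et al. (2021). Our Lemma 6 is a quantitative, finite-sample counterpart of their Lemma 7. Its proof and that of our Lemma 7 use standard tools for empirical entropy (Antos and Kontoyiannis, 2001; Paninski, 2003).

Deng and Jia (2022) give failures of the bottleneck under other spurious mechanisms. Puli et al. (2023) prove that uniform margins remove spurious weights exactly from a finite sample when the invariant feature equals the label, a case of width one. Tegmark and Wu (2019) study the trade-off between entropy and label information for unrestricted encoders. We know of no earlier study of the optimal value for linear scores.

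**Approximation of halfspaces.** Rounding at an anticoncentration scale, as in Lemma 2, comes from work on low-weight approximators (Servedio, 2007; Diakonikolas and Servedio, 2009). The strongest weight bound we know is that of De et al. (2012).

The target in Theorem 1 is a relative of the ODD-MAX-BIT function (Beigel, 1994). The second gadget in Lemma 4 combines two classical ideas: forcing large weights with Hadamard matrices (Håstad, 1994), and encoding many unknowns in few sums (Lindström, 1965). Large weights alone do not imply large entropy, so the gadget also forces almost all head features to be decodable.

**Entropy and concentration of weighted sums.** Adding a point from a popular level set to an arbitrary input is an idea of Nederlof et al. (2021), developed by Jain et al. (2021). Li (2026) proves multiplicative comparisons between Rényi entropies of weighted sums of fair bits, using a conditional factorization into two partial sums. The fair-bit case of Lemma 1 is an argument of this kind adapted to windows, and we do not claim that case as new.

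Li notes that the factorization fails for biased bits. The general case of Lemma 1 uses hypercontractivity instead, in the spirit of Ahlswede and Gács (1976). For very rare features no comparison with an absolute constant can hold, even for a single bit. Lemma 3 gets around this by changing the classifier.
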